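\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\rn}[1]{\|#1\|_{2\rightarrow\infty}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hL}{\hat{\Lambda}}
\newcommand{\hI}{\hat{\mathcal{I}}}

\title{A short proof of consistency under the mixed membership distribution-free model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Qing and Wang's node-wise error bound for the spectral algorithm DFSP on overlapping weighted networks. Beyond elementary linear algebra, it uses only the matrix Bernstein inequality. The eigenvalue equation already writes the sample eigenvectors as a simplex plus a remainder, so they never have to be compared with the population eigenvectors. Two scalar inequalities bound the remainder, and one induction in membership coordinates handles vertex hunting and the recovery of memberships together. The proof avoids an invalid step in the original argument and lowers the exponent of the membership condition number from $1.5$ to $1$. The implied constant is $O(\sqrt{K})$, where $K$ is the number of communities, and we show that this growth is necessary up to a factor $\sqrt{\log K}$.
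\end{abstract}

\section{Introduction}\label{sec:intro}
Community detection asks for the latent groups of a network. The stochastic blockmodel \cite{SBM} puts each node in one group, and its mixed membership version \cite{MMSB} gives each node a probability vector over the groups. In the latter model the rows of the population eigenvector matrix lie in a simplex, and finding its vertices reveals the memberships \cite{JKL,MSC,PSU}. Qing and Wang \cite{QW} extended this approach to real edge weights through the mixed membership distribution-free (MMDF) model. Their main result, Theorem 1 of \cite{QW}, bounds the $l_1$ error of the DFSP algorithm at every node.

Existing proofs of such bounds have three stages. First, the sample eigenvectors are compared with the population eigenvectors row by row. Mao, Sarkar and Chakrabarti \cite{MSC} do this with contour integrals, a partition of the spectrum and estimates on powers of the noise, at the cost of extra logarithms. The leave-one-out method \cite{ZB,AFWZ,CCFM} saves the logarithms, but its standard bounds involve the condition number of the population matrix. Lei \cite{Lei}, in a more general setting, replaces that number by a multiple of the rank, using Kato's integral and a partition of the spectrum. Second, one invokes the robustness theorem of Gillis and Vavasis \cite{GV} for the successive projection (SP) algorithm \cite{SPA}; geometric analyses are given in \cite{JKMTW,BG}. Third, the errors in the vertices are converted into errors in the memberships \cite{MSC,Qing}. The argument in \cite{QW} quotes \cite{MSC} for the last two stages, and its shortcut for the first rests on a false inequality (Remark \ref{rem:gap}).

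This paper makes the following contributions.

(1) We prove the theorem without population eigenvectors. We let the simplex be random, which removes the need for an aligning rotation, contour integrals and a partition of the spectrum. The one estimate left is obtained by leaving one node out. That device, including the idea of bounding its effect through the rows of the sample eigenvectors, comes from \cite{ZB,AFWZ}. Here it reduces to two scalar inequalities.

(2) We replace the second and third stages by one short lemma. Its induction follows the scheme of \cite{GV}, and its selection step is related to Theorem 3 of \cite{BG}. The difference is that errors are measured in membership coordinates throughout. A single matrix then drives the induction and gives the final estimate, and no loss arises from converting vertex errors.

(3) We make the dependence on the number of communities explicit, and prove that it cannot be dropped.

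\textbf{\textit{Notations.}} We keep the symbols of \cite{QW}. Thus $[m]=\{1,\ldots,m\}$, a prime is a transpose, $e_i$ is a standard basis vector, and $M(S,:)$ consists of the rows of $M$ indexed by $S$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, while $\rn{M}$ and $\|M\|_\infty$ are the largest $l_2$ and $l_1$ norms of a row. Singular values $\sigma_k(M)$ and eigenvalues $\lambda_k(M)$ are listed by decreasing magnitude, ``top $K$'' refers to this order, and $\kappa(M)$ is the condition number. We often use $\rn{M}\le\|M\|$ and $\rn{MX}\le\rn{M}\|X\|$.

\section{The Mixed Membership Distribution-Free Model}\label{sec:model}
There are $n\ge3$ nodes and a known number $K$ of communities. The membership matrix $\Pi\in\mathbb{R}^{n\times K}$ has probability vectors as rows. Every community has a pure node, meaning that each of $e_1',\ldots,e_K'$ is a row of $\Pi$. In particular $\Pi$ has rank $K$. Let $P\in\mathbb{R}^{K\times K}$ be symmetric and invertible with $\max_{k,l}|P(k,l)|=1$, let $\rho>0$, and put
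\[
\Omega=\rho\Pi P\Pi'.
\]
\begin{defin}
(Model \cite{QW}) A symmetric random matrix $A$ follows $MMDF_n(K,P,\Pi,\rho,\mathcal{F})$ if its entries $A(i,j)$, $i\le j$, are drawn independently from a family of distributions $\mathcal{F}$ with means $\Omega(i,j)$.
\end{defin}
No restriction is placed on $\mathcal{F}$. As in \cite{QW}, the diagonal of $A$ may instead be set to zero, and our proofs cover both conventions. We write $E=A-\Omega$ for the noise.

\section{Algorithm}\label{sec:alg}
Algorithm \ref{alg:DFSP} is the estimator studied in \cite{QW}. It is the SPACL algorithm of \cite{MSC} with pruning omitted. The SP subroutine is recalled in Appendix \ref{app:SP}.

\begin{algorithm}[h]
\caption{DFSP}\label{alg:DFSP}
\begin{algorithmic}[1]
\Require $A$ and $K$.
\Ensure An estimate $\hat\Pi$ of $\Pi$.
\State Find the top $K$ eigenpairs of $A$, so that $A\hU=\hU\hL$ and $\hU'\hU=I_K$.
\State Apply SP to $\hU$, and call the selected indices $\hI$.
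\State Put $Z=\hU\,\hU(\hI,:)^{-1}$ and replace its negative entries by zero.
\State Divide each row by its sum to get $\hat\Pi$. A zero row may be replaced by any probability vector.
\end{algorithmic}
\end{algorithm}

The algorithm is usually explained through the simplex formed by the eigenvectors of $\Omega$. We use another simplex. If $\hL$ is invertible, substituting $A=\Omega+E$ into $\hU=A\hU\hL^{-1}$ gives
\begin{equation}\label{eq:simplex}
\hU=\Pi B+N,\qquad B=\rho P\Pi'\hU\hL^{-1},\qquad N=E\hU\hL^{-1}.
\end{equation}
Up to $N$, the rows of $\hU$ are convex combinations of the rows of $B$, with the true memberships as weights. The dependence of $B$ on the noise is harmless, because our analysis of steps 2--4 is deterministic.

\section{Asymptotic Consistency}\label{sec:main}
The two noise parameters of \cite{QW} are
\[
\tau=\max_{i,j\in[n]}|E(i,j)|,\qquad \gamma=\frac1\rho\max_{i,j\in[n]}\mathrm{Var}(A(i,j)).
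\]
We take $\gamma<\infty$, since otherwise there is nothing to prove, and use the same assumption as \cite{QW}.
\begin{assum}\label{as}
$\tau^2\log n\le\gamma\rho n$.
\end{assum}
For unbounded weights, such as Normal or Poisson ones, this assumption describes a random event. The following formulation covers that case too.

\begin{thm}\label{Main}
(Error of DFSP) There is an absolute constant $C$ with the following property. Under $MMDF_n(K,P,\Pi,\rho,\mathcal{F})$, outside an event of probability at most $n^{-5}$, Assumption \ref{as} implies that for some permutation matrix $\mathcal{P}$,
\[
\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1\le C\sqrt K\,\frac{\kappa(\Pi'\Pi)\sqrt{\gamma n\log n}}{\sigma_K(P)\lambda_K(\Pi'\Pi)\sqrt\rho}.
\]
\end{thm}

Proofs are in Appendix \ref{app:proofs}. Theorem 1 of \cite{QW} asserts that, with probability $1-o(n^{-3})$, the same error is $O(\Delta)$, where
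\begin{equation}\label{eq:QW}
\Delta=\frac{\kappa^{1.5}(\Pi'\Pi)\sqrt{\gamma n\log n}}{\sigma_K(P)\lambda_K(\Pi'\Pi)\sqrt\rho}.
\end{equation}
As $\kappa(\Pi'\Pi)\ge1$, Theorem \ref{Main} gives this for every $K$, with implied constant $C\sqrt K$. It does not need the further hypothesis of \cite{QW} that $\sigma_K(\Omega)$ is at least a constant times $\sqrt{\gamma\rho n\log n}$. The notation of \cite{QW} shows no dependence on $K$, but Proposition \ref{prop:K} below proves that the assertion is false if its constant is required to be independent of $K$. We also recover Corollary 1 of \cite{QW}.

\begin{cor}\label{cor}
If $K=O(1)$ and $\lambda_K(\Pi'\Pi)$ is of order $n/K$, the bound in Theorem \ref{Main} is
\[
O\Big(\frac{1}{\sigma_K(P)}\sqrt{\frac{\gamma\log n}{\rho n}}\Big).
\]
\end{cor}

\begin{rem}\label{rem:gap}
(Comparison to the original proof) The proof of Lemma 2 in \cite{QW} claims that $\|E\|_\infty=O(\sqrt{\gamma\rho n\log n})$, and then applies a deterministic bound from \cite{CTP}. The claim comes from using Bernstein's inequality with a sign vector that depends on $E$. It fails when the noise entries are random signs, since then $\gamma\rho=1$ and $\|E\|_\infty\ge n-1$. Had it been true, it would have given $\rn{EX}=O(\sqrt{\gamma\rho n\log n})\rn{X}$ for all matrices $X$. We prove this inequality for $X=\hU$ alone, which is all that (\ref{eq:simplex}) requires.
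\end{rem}

\subsection{An example with many communities}
For Bernoulli weights, a bound of order $K\Delta$ is stated in Section 3 of \cite{Qing}. The next example shows that under MMDF the factor $\sqrt K$ is optimal up to $\sqrt{\log K}$. It plays no part in the proof of Theorem \ref{Main}.

\begin{prop}\label{prop:K}
There are an absolute constant $c>0$ and, for each even $K$, an MMDF model with $n=2K$ such that Assumption \ref{as} always holds, $\sigma_K(\Omega)\ge n\sqrt{\gamma\rho n\log n}$, and
\[
\min_{\mathcal{P}}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1\ge c\sqrt{\frac{K}{\log K}}\;\Delta
\]
with probability tending to one as $K\rightarrow\infty$.
\end{prop}

\section{Conclusion}
To recover memberships, DFSP needs the rows of $\hU$ to lie near some well-conditioned simplex with weights $\Pi$. The eigenvalue equation supplies one, and this reduces the theorem of \cite{QW} to a concentration bound and two short deterministic lemmas. We have not determined whether the remaining factor $\kappa(\Pi'\Pi)$ is necessary, or whether the product $\sqrt K\kappa(\Pi'\Pi)$ can be replaced by a sum.

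\appendix
\section{Vertex hunting algorithm}\label{app:SP}
Algorithm \ref{alg:SP} states SP for row vectors, with ties broken arbitrarily. Since its input has rank $K$, the selected rows are linearly independent. Hence the inverse in Algorithm \ref{alg:DFSP} always exists.

\begin{algorithm}[h]
\caption{Successive projection (SP) \cite{SPA,GV}}\label{alg:SP}
\begin{algorithmic}[1]
\Require $Y\in\mathbb{R}^{n\times K}$ of rank $K$.
\Ensure Indices $\hI=(i_1,\ldots,i_K)$.
\For{$s=0,\ldots,K-1$}
\State Let $Q$ project onto the orthogonal complement of the rows $Y(i_1,:),\ldots,Y(i_s,:)$.
\State Choose $i_{s+1}$ to maximize $\|Y(i,:)Q\|$ over $i\in[n]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proofs under MMDF}\label{app:proofs}
\subsection{Proof of Theorem \ref{Main}}
Put $\nu=\sqrt{\gamma\rho n\log n}$ and $\varepsilon=14\nu$. We assume $\gamma>0$. (If $\gamma=0$, Assumption \ref{as} gives $E=0$, and Lemma \ref{lem:SP} below applied to (\ref{eq:simplex}) gives zero error.) Let $E^{(i)}$ be $E$ with its $i$-th row and column set to zero. Let $V_i\in\mathbb{R}^{n\times K}$ hold top $K$ orthonormal eigenvectors of $\Omega+E^{(i)}$, chosen by a fixed measurable rule.

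All the probability is in the first lemma, which uses the matrix Bernstein inequality.

\begin{thm}\label{Bern}
(Theorem 1.6 of \cite{Tropp}) Let $X_k$ be finitely many independent, mean-zero $d_1\times d_2$ random matrices with $\|X_k\|\le R$ almost surely. Suppose that $\|\sum_k\mathbb{E}X_kX_k'\|$ and $\|\sum_k\mathbb{E}X_k'X_k\|$ are at most $v$. Then for $t\ge0$,
\[
\mathbb{P}\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
\]
\end{thm}

\begin{lem}\label{lem:conc}
(Concentration) Outside an event of probability at most $n^{-5}$, Assumption \ref{as} implies
\begin{equation}\label{eq:good}
\|E\|\le\varepsilon\qquad\text{and}\qquad\|e_i'EV_i\|\le\varepsilon\rn{V_i}\quad\text{for all }i\in[n].
\end{equation}
\end{lem}
\begin{proof}
Assumption \ref{as} says that $\tau\le L:=\nu/\log n$. Replace by zero every entry of $E$ that exceeds $L$ in absolute value, and define the $V_i$ from the truncated matrix. This changes nothing when the assumption holds, so it suffices to prove (\ref{eq:good}) for the truncated matrix, which we still call $E$. Truncation moves the mean of a centered entry by at most $\gamma\rho/L=\nu/n$. Under the zero-diagonal convention, the diagonal entries of $E$ are constants of size at most $L\le\nu$. In either case $\|\mathbb{E}E\|\le\|\mathbb{E}E\|_\infty\le2\nu$, and the entries of $H=E-\mathbb{E}E$ have size at most $2L$ and variance at most $\gamma\rho$.

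Apply Theorem \ref{Bern} to the $n+1$ sums
\[
H=\sum_{i<j}H(i,j)(e_ie_j'+e_je_i')+\sum_iH(i,i)e_ie_i',\qquad
\frac{e_i'HV_i}{\rn{V_i}}=\sum_jH(i,j)\frac{V_i(j,:)}{\rn{V_i}}\quad(i\in[n]).
\]
For the latter sums we condition on $V_i$, which is independent of row $i$ of $H$. Each time we may take $R=2\nu/\log n$ and $v=\gamma\rho n=\nu^2/\log n$. So each sum has norm at least $12\nu$ with probability at most $2n\cdot n^{-8}$, and $2(n+1)n^{-7}\le n^{-5}$. Adding back $\mathbb{E}E$ raises $12\nu$ to at most $14\nu$.
\end{proof}

The second lemma transfers the row bound from the matrices $V_i$ to $\hU$.

\begin{lem}\label{lem:loo}
(Noise on the sample eigenvectors) If (\ref{eq:good}) holds and $\sigma_K(\Omega)\ge8\varepsilon$, then
\[
\rn{E\hU}\le2\varepsilon\rn{\hU}.
\]
\end{lem}
\begin{proof}
Let $a=\rn{E\hU}$ be attained at row $i$, and put $b=\rn{\hU}$, $V=V_i$ and $Q=I-VV'$. Set
\[
d=\|Q\hU\|=\|(I-\hU\hU')V\|,
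\]
where both norms equal $(1-\sigma_K^2(V'\hU))^{1/2}$. Splitting $V$ along the columns of $\hU$ and their orthogonal complement gives $\rn{V}\le b+d$. Since $\hU=VV'\hU+Q\hU$, (\ref{eq:good}) yields
\begin{equation}\label{eq:one}
a\le\|e_i'EV\|+\|E\|d\le\varepsilon b+2\varepsilon d.
\end{equation}

We bound $d$ by the argument of Davis and Kahan \cite{DK}. The projection $Q$ commutes with $\Omega+E^{(i)}$, so
\[
Q\hU\hL=QA\hU=\big[Q(\Omega+E^{(i)})\big]Q\hU+Q(E-E^{(i)})\hU.
\]
By Weyl's inequality $\sigma_K(\hL)\ge7\varepsilon$, so the left side has norm at least $7\varepsilon d$. The matrix in brackets has norm $\sigma_{K+1}(\Omega+E^{(i)})\le\|E^{(i)}\|\le\varepsilon$, as $\Omega$ has rank $K$. Finally $E-E^{(i)}=e_ie_i'E+(I-e_ie_i')Ee_ie_i'$, so the last term has norm at most $a+\varepsilon b$. Therefore
\begin{equation}\label{eq:two}
6\varepsilon d\le a+\varepsilon b.
\end{equation}
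Together, (\ref{eq:one}) and (\ref{eq:two}) give $a\le\varepsilon b+(a+\varepsilon b)/3$, that is, $a\le2\varepsilon b$.
\end{proof}

The third lemma covers the rest of the algorithm.

\begin{lem}\label{lem:SP}
(Memberships from a noisy simplex) Let $Y=\Pi B+N$ have rank $K$, with $B\in\mathbb{R}^{K\times K}$ invertible. Put
\[
\eta=\rn{N},\qquad\sigma=\sigma_K(B),\qquad\theta=65\,\eta\|B\|/\sigma^2.
\]
Then steps 2--4 of Algorithm \ref{alg:DFSP}, applied to $Y$, give $\max_i\|e_i'(\hat\Pi-\Pi\mathcal{P})\|_1\le8\sqrt K\theta$ for some permutation matrix $\mathcal{P}$.
\end{lem}
\begin{proof}
The error never exceeds $2$, so assume $\sqrt K\theta\le1/2$. Pass to membership coordinates by setting $W=YB^{-1}$. Then $\rn{W-\Pi}\le\eta/\sigma\le\theta/65$. We show by induction that, after relabeling the communities,
\begin{equation}\label{eq:ind}
\|W(i_k,:)-e_k'\|\le\theta\qquad\text{for }k\in[K].
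\end{equation}

Suppose this holds for $k\le s$, where $0\le s<K$. Let $M$ be $I_K$ with its first $s$ rows replaced by $W(i_1,:),\ldots,W(i_s,:)$. Then $\|M-I_K\|\le\sqrt K\theta\le1/2$, so $\sigma_K(MB)\ge\sigma/2$. The rows of $MB$ are the $s$ selected rows of $Y$, followed by the last $K-s$ rows of $B$. With $Q$ the current projection in SP, put $c_k=B(k,:)Q$ and $r=\max_k\|c_k\|\le\|B\|$. We have two facts.
\begin{itemize}
\item If $k\le s$, then $W(i_k,:)BQ=0$. Hence $c_k=(e_k'-W(i_k,:))BQ$, and
\[
\|c_k\|\le\|e_k'-W(i_k,:)\|_1\,r\le\sqrt K\theta r\le r/2.
\]
\item If $k>s$, then $c_k$ is a combination of the rows of $MB$ with coefficient $1$ on row $k$. So is $c_k-c_l$ for any other $l>s$. These vectors thus have norm at least $\sigma/2$. In particular $r\ge\sigma/2$.
\end{itemize}
It follows that
\begin{equation}\label{eq:gram}
\langle c_k,c_l\rangle\le r^2-\sigma^2/8\qquad\text{unless }k=l>s.
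\end{equation}
Indeed, if $k$ or $l$ is at most $s$, the inner product is at most $r^2/2\le r^2-\sigma^2/8$. Otherwise use $2\langle c_k,c_l\rangle\le2r^2-\|c_k-c_l\|^2$.

Let $\pi=\Pi(i_{s+1},:)$. Some pure node $j$ has $\|Y(j,:)Q\|\ge r-\eta$, so the selection rule gives $r-2\eta\le\|\sum_k\pi_kc_k\|\le r$. Expanding the square and using (\ref{eq:gram}),
\[
4r\eta\ \ge\ r^2-\Big\|\sum_k\pi_kc_k\Big\|^2
=\sum_{k,l}\pi_k\pi_l\big(r^2-\langle c_k,c_l\rangle\big)
\ \ge\ \frac{\sigma^2}{8}\Big(1-\sum_{k>s}\pi_k^2\Big)
\ \ge\ \frac{\sigma^2}{8}\Big(1-\max_{k>s}\pi_k\Big).
\]
Relabel the communities beyond $s$ so that the maximum is at $s+1$. Then
\[
\|\pi-e_{s+1}'\|\le2(1-\pi_{s+1})\le64r\eta/\sigma^2\le64\theta/65.
\]
Adding $\rn{W-\Pi}\le\theta/65$ completes the induction.

Now take $M=W(\hI,:)$. By (\ref{eq:ind}), $\rn{M-I_K}\le\theta$ and $\|M^{-1}\|\le2$. The matrix $B$ cancels from $Z=Y\,Y(\hI,:)^{-1}=WM^{-1}$, and so
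\[
Z-\Pi=\big[(W-\Pi)-\Pi(M-I_K)\big]M^{-1}.
\]
Each row of this matrix has $l_2$ norm at most $4\theta$, hence $l_1$ norm at most $4\sqrt K\theta$. As $\Pi$ is nonnegative, the row $z=\max(0,Z(i,:))$ also satisfies $\|z-\Pi(i,:)\|_1\le4\sqrt K\theta$. Normalization moves it by $\|\hat\Pi(i,:)-z\|_1=|1-\|z\|_1|\le\|z-\Pi(i,:)\|_1$, which at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
By Lemma \ref{lem:conc} we may assume (\ref{eq:good}). Put
\[
\delta=\frac{\varepsilon}{\rho\,\sigma_K(P)\lambda_K(\Pi'\Pi)}.
\]
We must bound the error by an absolute constant times $\sqrt K\kappa(\Pi'\Pi)\delta$. The error is at most $2$, so assume $\delta\le1/8$. Then $\sigma_K(\Omega)\ge\rho\,\sigma_K(P)\sigma_K^2(\Pi)=\varepsilon/\delta\ge8\varepsilon$, and Weyl's inequality gives $\|\hL^{-1}\|\le2\delta/\varepsilon$.

Take $B$ and $N$ from (\ref{eq:simplex}). Since $\|N\|\le2\delta\le1/4$, the singular values of $\Pi B=\hU-N$ lie in $[3/4,5/4]$. Hence $\sigma_K(\Pi)\|B\|\le5/4$ and $\|\Pi\|\sigma_K(B)\ge3/4$. So $B$ is invertible and $\kappa^2(B)\le3\kappa(\Pi'\Pi)$. By Lemma \ref{lem:loo},
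\[
\eta=\rn{N}\le4\delta\rn{\hU}\le4\delta(\|B\|+\eta),
\]
so $\eta\le8\delta\|B\|$. Lemma \ref{lem:SP} now applies to $Y=\hU$ with $\theta\le520\,\delta\kappa^2(B)\le1560\,\delta\kappa(\Pi'\Pi)$, and the theorem follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
We have $\lambda_1(\Pi'\Pi)\le\mathrm{tr}(\Pi'\Pi)\le n$, while $\lambda_K(\Pi'\Pi)$ is of order $n$. Thus $\kappa(\Pi'\Pi)=O(1)$, and it remains to substitute in Theorem \ref{Main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:K}}
\begin{proof}
Let community $k$ consist of the two pure nodes $2k-1$ and $2k$, so that $\Pi'\Pi=2I_K$. Take $\rho=1$, and let $P$ be the permutation matrix of $(1\,2)(3\,4)\cdots(K-1\;K)$. Then $\Omega$ has zero diagonal and $\sigma_K(\Omega)=2$. Put $A=\Omega+tS$, where $t>0$ and $S$ is symmetric with zero diagonal and independent uniform signs above it. This fits both diagonal conventions. We have $\tau=t$ and $\gamma=t^2$, so Assumption \ref{as} holds and
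\[
\Delta=\tfrac t2\sqrt{2K\log(2K)}.
\]
The required lower bound on $\sigma_K(\Omega)$ holds for all small $t$.

Fix $K$ and $S$, and let $t\rightarrow0$. Then $\hU\hU'\rightarrow\Pi\Pi'/2$. In (\ref{eq:simplex}), $N\rightarrow0$ and the singular values of $B$ tend to $1/\sqrt2$. By Lemma \ref{lem:SP} the error tends to zero. Since $\hat\Pi(\hI,:)=I_K$, SP must select one node from each community when $t$ is small. Order these nodes so that $\Pi(\hI,:)=I_K$. For small $t$ the best permutation is then the identity.

We have $\hU(\Pi'\hU)^{-1}=\hU\hU'\Pi(\Pi'\hU\hU'\Pi)^{-1}\rightarrow\Pi/2$. With $G=S\Pi P/2$, it follows that
\begin{align*}
W&=\hU B^{-1}=\Pi+tS\hU(\Pi'\hU)^{-1}P=\Pi+tG+o(t),\\
Z&=W\,W(\hI,:)^{-1}=\Pi+t\big(G-\Pi G(\hI,:)\big)+o(t).
\end{align*}
One of the nodes $1,2$ is not selected. Its row of $Z$ is $e_1'\pm tg+o(t)$, where $g=G(1,:)-G(2,:)$.

As $S$ varies, the coordinates $g_3,\ldots,g_K$ are independent, and each is half a sum of four independent signs. Thus $\mathbb{P}(g_l\ge1)=\mathbb{P}(g_l\le-1)=5/16$. With probability tending to one as $K\rightarrow\infty$, at least $K/4$ of these coordinates are at least $1$, and at least $K/4$ are at most $-1$. For such $S$, whichever sign occurs, steps 3--4 give the unselected node weight at least $tK/4-o(t)$ outside its own community. For each $K$ there are finitely many $S$ and $\hI$, so one small $t=t_K$ makes this weight at least $tK/5$ in all these cases. Dividing by $\Delta$ proves the proposition.
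\end{proof}

\end{document}
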